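\documentclass[a4paper,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\renewcommand{\labelenumi}{\roman{enumi})}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sat}{\mathfrak{sat}}
\newcommand{\satr}{\mathrm{sat}_\R}
\newcommand{\dz}{\mathrm{dz}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title[The sharp overshoot for saturated systems]{The sharp overshoot in semi-global exponential stability of collocated systems with saturated feedback}
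\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study dissipative collocated systems with bounded input operator whose exponentially stabilizing feedback is saturated pointwise. Suppose that the output operator maps the domain of the generator boundedly into $L^\infty$. We show that solutions with initial graph norm $r$ decay at the rate of the unsaturated loop, with an additional overshoot factor of at most $\e^{Cr^2}$. The exponent $2$ is optimal: we construct a conservative system of this kind for which every rate independent of $r$ forces an overshoot of at least $\e^{cr^2}$ for large $r$. For cocoercive feedback we also show that, whenever semi-global exponential stability in the graph norm holds, its rate can be chosen independently of $r$.
\end{abstract}
\maketitle

\section{Introduction}

This note is about the speed at which solutions of
\begin{equation}\label{SS}
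\dot x(t)=Ax(t)-B\sigma\big(B^*x(t)\big),\qquad x(0)=x_0,
\tag{$\Sigma_S$}
\end{equation}
tend to zero. The system arises when the collocated plant $\dot x=Ax+Bu$, $y=B^*x$ is closed by $u=-\sigma(y)$. Throughout, $A$ generates a strongly continuous contraction semigroup on a real Hilbert space $X$, and $B$ is bounded from a real Hilbert space $U$ into $X$. Our main example of a feedback function $\sigma:U\to U$ is the pointwise saturation $\sat(u)=\satr\circ u$ on an $L^2$ space, where $\satr(z)=z/\max\{1,|z|\}$. We compare \eqref{SS} with the unsaturated loop
\begin{equation}\label{SL}
\dot x(t)=\wt Ax(t),\qquad \wt A=A-BB^*,
\tag{$\Sigma_L$}
\end{equation}
whose semigroup is denoted by $(\wt T(t))_{t\ge0}$.

Early work on \eqref{SS} addressed convergence without rates \cite{Sl89,SeLi01}. For pointwise saturation, exponential estimates usually take the semi-global form
\begin{equation}\label{eq:sges}
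\|x(t)\|\le K(r)\e^{-\mu(r)t}\|x_0\|\qquad\text{if }\ \|x_0\|_{D(A)}:=\|x_0\|+\|Ax_0\|\le r .
\end{equation}
Martinez and Vancostenoble \cite{MaVa00} proved such an estimate for the wave equation in two dimensions, and localized damping was treated in \cite{KaMeCh}. Marx, Chitour and Prieur \cite{MaChPr} gave an abstract version, in which, for $\sigma=\sat$, the operator $B^*$ maps $D(A)$ boundedly into $L^\infty$. In each of these results the rate depends on $r$. Semi-uniform estimates for unbounded input operators have recently been studied in \cite{Ma26}.

The limits of the abstract result were examined by Jacob, Schwenninger and Vorberg \cite{JSV}. They showed that the condition on $B^*$ cannot be omitted and that, even under this condition, the decay need not be uniform on bounded subsets of $X$. Their example for the latter is the periodic transport equation $\partial_tx=\partial_\xi x-\satr(x)$. Its explicit solution satisfies \eqref{eq:sges} with $\mu(r)=1$ and $K(r)=\e^{r}$. It therefore leaves open how far \eqref{eq:sges} itself can be improved. Does the rate ever have to deteriorate with $r$? If not, is an overshoot $\e^{Cr}$ always enough?

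We answer both questions in the negative for $\sigma=\sat$. If $\|\wt T(t)\|\le M\e^{-\omega t}$ with $\omega>0$ and the condition on $B^*$ holds, then
\begin{equation}\label{eq:intro}
\|x(t)\|\le M\exp\big(C\|x_0\|_{D(A)}^2-\omega t\big)\|x_0\|,
\end{equation}
see Theorem \ref{thm:upper}. In other words, saturation delays the linear estimate by a time of order at most $r^2$. This also holds for the two-dimensional wave equation whenever its linear damping is exponentially stabilizing. In Theorem \ref{thm:lower} we show that a delay of order $r^2$ does occur. The example has the form
\[
\dot x(t)=Ax(t)-\sat\big(x(t)\big)\quad\text{in }L^2(0,1),\qquad A^*=-A,\qquad D(A)\subset L^\infty(0,1),
\]
so it differs from the transport equation of \cite{JSV} only in the choice of the skew-adjoint operator. Finally, Theorem \ref{thm:self} shows that for cocoercive $\sigma$ any estimate \eqref{eq:sges}, valid for all $r$, implies one with a constant rate.

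\section{Decay rates for saturated systems}

\begin{definition}\label{def:sigma}
Let $\sigma:U\to U$ satisfy $\sigma(0)=0$.
\begin{enumerate}
\item We call $\sigma$ \emph{cocoercive} if there is $\gamma>0$ such that
\[
\|\sigma(u)-\sigma(v)\|^2\le\gamma\langle\sigma(u)-\sigma(v),u-v\rangle\qquad\forall\,u,v\in U,
\]
and \emph{firmly nonexpansive} if one can take $\gamma=1$.
\item Let the Banach space $S$ be continuously and densely embedded in $U$. We call $\sigma$ a \emph{firm saturation function} if it is firmly nonexpansive and
\begin{equation}\label{eq:sat}
|\langle u-\sigma(u),s\rangle|\le\|s\|_S\,\langle\sigma(u),u\rangle\qquad\forall\,u\in U,\ s\in S.
\end{equation}
\end{enumerate}
\end{definition}

Inequality \eqref{eq:sat} is property iv) of \cite[Def.~1]{JSV}, and property v) of that definition will not be needed. Firm nonexpansiveness is stronger than the monotonicity and Lipschitz continuity required there. It is also part of the definition of a saturation in \cite{Ma26}.

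\begin{example}\label{ex:sat}
Let $U=L^2$ and $S=L^\infty$ over a finite measure space, and let $g:\R\to\R$ be nondecreasing and $\gamma$-Lipschitz with $g(0)=0$. Then $u\mapsto g\circ u$ is cocoercive. It is a firm saturation function if $\gamma=1$ and $|z-g(z)|\le zg(z)$ for all $z$. This covers $\satr$, $\tanh$ and $\arctan$.
\end{example}

From now on $\sigma$ is cocoercive. It is then monotone and globally Lipschitz, so \eqref{SS} has a unique global mild solution for each $x_0\in X$. We recall some standard facts. For a mild solution $v$ of $\dot v=Av+f$ on $J=[a,b]$, with $f\in L^2(J;X)$, dissipativity of $A$ gives
\begin{equation}\label{eq:Q}
Q_J(v,f):=\|v(a)\|^2-\|v(b)\|^2+2\int_J\langle f,v\rangle\dd t\ge0 .
\end{equation}
Hence, if $\wt x$ is a mild solution of \eqref{SS} with a continuous term $f$ added to the right-hand side, monotonicity of $\sigma$ yields
\begin{equation}\label{eq:contr}
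\|x(t)-\wt x(t)\|\le\|x(0)-\wt x(0)\|+\int_0^t\|f(\tau)\|\dd\tau .
\end{equation}
In particular, $\|x(t)\|$ and $\|x(t+\theta)-x(t)\|$, $\theta>0$, are nonincreasing in $t$.

If $x_0\in D(A)$, then $x$ is right-differentiable at $0$. Thus $x$ and $u:=\sigma(B^*x)$ are Lipschitz continuous. Differentiating the variation of constants formula shows that $x$ is a classical solution and that $\dot x$ is a mild solution of $\dot z=Az-B\dot u$. Moreover, $E(t):=\|\dot x(t)\|^2$ is nonincreasing, and
\begin{equation}\label{eq:graph}
E(t)^{1/2}+\|x(t)\|_{D(A)}\le C\|x_0\|_{D(A)},\qquad t\ge0,
\end{equation}
where $C$ depends only on $\gamma$ and $\|B\|$.

\begin{definition}
System \eqref{SS} is \emph{semi-globally exponentially stable in $D(A)$} if for each $r>0$ there are $K(r),\mu(r)>0$ such that \eqref{eq:sges} holds for all $t\ge0$. Its \emph{overshoot at rate $\mu>0$} is
\[
K_\mu(r):=\sup\Big\{\frac{\e^{\mu t}\|x(t)\|}{\|x_0\|}\ :\ t\ge0,\ 0<\|x_0\|_{D(A)}\le r\Big\}\in[1,\infty].
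\]
\end{definition}

The known result reads as follows. It is not used in our proofs.

\begin{proposition}[{\cite[Thm.~2]{MaChPr}, as stated in \cite[Prop.~1 ii)]{JSV}}]\label{prop:known}
Let \eqref{SL} be exponentially stable and let $\sigma$ be a globally Lipschitz saturation function in the sense of \cite[Def.~1]{JSV}, not necessarily cocoercive. Suppose that a bounded self-adjoint operator $P$ leaves $D(A)$ invariant and satisfies $2\langle\wt Ax,Px\rangle\le-\|x\|^2$ on $D(A)$, and that for some $c>0$
\begin{equation}\label{eq:emb}
\|B^*x\|_S\le c\|x\|_{D(A)}\qquad\forall\,x\in D(A).
\end{equation}
Then \eqref{SS} is semi-globally exponentially stable in $D(A)$.
\end{proposition}

Our first theorem limits every improvement of this conclusion.

\begin{theorem}\label{thm:lower}
Let $X=U=L^2(0,1)$, $S=L^\infty(0,1)$, $B=I$ and $\sigma=\sat$. There is a skew-adjoint operator $A$ on $X$ with the following properties.
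\begin{enumerate}
\item $\|x\|_{L^\infty}\le3\|Ax\|$ for all $x\in D(A)$, and $\|\wt T(t)\|=\e^{-t}$. In particular, the hypotheses of Proposition \ref{prop:known} hold with $P=I$.
\item For every $\eps>0$ there is $c_\eps>0$ such that, for all sufficiently large $r$, some solution of \eqref{SS} with $0<\|x_0\|_{D(A)}\le r$ satisfies
\[
\|x(t)\|\ge\tfrac12\e^{-\eps t}\|x_0\|\qquad\text{for }0\le t\le c_\eps r^2 .
\]
\item For every $\mu>0$ there is $c>0$ such that $K_\mu(r)\ge\e^{cr^2}$ for all sufficiently large $r$.
\end{enumerate}
\end{theorem}

As in \cite{JSV}, slow decay comes from high peaks on small sets. There a peak of height $r$ is worn down in time $r$. Here the flow squeezes a peak of fixed height onto smaller and smaller sets, and the squeezing restores the height that the feedback removes. The peak has a square-root cusp, whose $H^1$ norm diverges logarithmically. Resolving the cusp well enough for a time $t$ therefore requires a graph norm of order $\sqrt t$ only.

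We first construct the profile of the peak. Let $\dz(z)=z-\satr(z)$; this $1$-Lipschitz function is applied pointwise. We write $\hat f(k)=\int_\R f(\eta)\e^{-\mathrm ik\eta}\dd\eta$. For an even measurable $b:\R\to[0,1]$, the Fourier multiplier $b(D)$ is a self-adjoint contraction on the real space $L^2(\R)$.

\begin{lemma}\label{lem:profile}
For $0<\eps\le\frac12$ there are an even measurable $b:\R\to[0,1]$ and $C>0$ with the following properties.
\begin{enumerate}
\item $\|\eta\, b(D)f\|_{L^\infty}\le\eps\|(\eta f)'\|_{L^2}$ for all $f\in C_c^\infty(\R)$.
\item For every $0<\delta\le\frac12$ there is a nonzero $\phi\in C_c^\infty(\R)$ with $\int\phi=0$,
\[
\|\phi'\|_{L^2}^2\le C\log(1/\delta)\qquad\text{and}\qquad\|\cR(\phi)\|_{L^2}\le\delta\|\phi\|_{L^2},
\]
where $\cR(\phi):=\phi-\eps\big(\tfrac12\phi-\eta\phi'\big)-b(D)\,\dz\big(b(D)\phi\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
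All constants may depend on $\eps$.

\emph{Step 1: a cusp without low frequencies.} Let
\[
W(\eta)=\int_1^\infty a^{-3/2}\e^{-a|\eta|}\dd a .
\]
This function is even, positive, continuous and integrable, and $W(0)=2$. On $(0,\infty)$ it is smooth and convex with $W'<0$, and $W$ and $W'$ vanish at infinity. For $k>0$,
\[
\hat W(k)=\int_1^\infty\frac{2a^{-1/2}}{a^2+k^2}\dd a=k^{-3/2}\int_{1/k}^\infty\frac{2a^{-1/2}}{1+a^2}\dd a .
\]
Thus $\hat W$ lies between two positive multiples of $(1+|k|)^{-3/2}$, and
\begin{equation}\label{eq:W}
\tfrac32\hat W(k)+k\hat W'(k)=\frac2{1+k^2}.
\end{equation}
For $\beta>1$ let $\eta_\beta>0$ solve $\beta W(\eta_\beta)=1$. As $\beta\to\infty$ we have $\eta_\beta\to\infty$ and $\|\min\{W,1/\beta\}\|_{L^1}\to0$. We can therefore fix $\beta$ such that
\begin{equation}\label{eq:beta}
\|\min\{\beta W,1\}\|_{L^1}+4\beta|W'(\eta_\beta)|<2\eps\beta .
\end{equation}

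For $k_0>0$ define $g$ by $\hat g=\beta\hat W\mathbf 1_{[-k_0,k_0]}$, and put
\[
Y=\beta W-g,\qquad F=\satr(Y)+g .
\]
As $k_0\to0$, the even functions $g$ tend to zero uniformly, together with $g'$ and $g''$. For small $k_0$ we hence have $Y>-1$ and $\{Y\ge1\}=[-\eta_*,\eta_*]$, where $\eta_*\to\eta_\beta$. The continuous function $F$ equals $1+g$ on this interval and $\beta W$ outside it. So $F''$ is a finite measure. It consists of $g''$ inside the interval, of two atoms of size $|\beta W'(\eta_*)-g'(\eta_*)|$, and of $\beta W''$ outside, which has mass $2\beta|W'(\eta_*)|$ by convexity. Consequently, $\|F\|_{L^1}+|F''|(\R)$ converges to the left-hand side of \eqref{eq:beta}. We fix $k_0$ so small that this sum is at most $2\eps\beta$. Then
\begin{equation}\label{eq:F}
|\hat F(k)|\le\frac{2\eps\beta}{1+k^2},\qquad \dz(Y)=\beta W-F .
\end{equation}

\emph{Step 2: an exact zero of $\cR$.} The real, even function
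\[
\Psi:=\hat Y\cdot\widehat{\dz(Y)}=\hat Y(\beta\hat W-\hat F)
\]
vanishes on $[-k_0,k_0]$, is continuous elsewhere, and satisfies $|\Psi|\le C\hat Y^2$. Let $\alpha=2/\eps-3\ge1$ and
\[
Z(k)=\frac2\eps\int_1^\infty a^{-\alpha-1}\Psi(ak)\dd a=\frac2\eps|k|^\alpha\int_{|k|}^\infty l^{-\alpha-1}\Psi(l)\dd l .
\]
Then $Z$ is even and continuous, $|Z(k)|\le C(1+|k|)^{-3}$, and for $k\ne0,\pm k_0$
\begin{equation}\label{eq:Z}
Z-\tfrac\eps2(3Z+kZ')=\Psi .
\end{equation}
For $k>k_0$ we have $\hat Y=\beta\hat W>0$, so \eqref{eq:W} and \eqref{eq:F} give
\[
\hat Y^2-\tfrac\eps2\big(3\hat Y^2+k(\hat Y^2)'\big)=\hat Y\Big(\hat Y-\frac{2\eps\beta}{1+k^2}\Big)\le\Psi .
\]
Hence $k^{-\alpha}(Z-\hat Y^2)$ is nonincreasing on $(k_0,\infty)$. It tends to zero, and so $Z\ge\hat Y^2$ there. For $0<k\le k_0$ we obtain $Z(k)=Z(k_0)(k/k_0)^\alpha>0$. Thus $Z>0$ and $Z\ge\hat Y^2$ on $\R\setminus\{0\}$, and \eqref{eq:Z} implies $|kZ'|\le CZ$.

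Define the real function $V\ne0$ and the multiplier $b$ by
\[
\hat V=\sqrt Z,\qquad b=\hat Y/\hat V,\qquad b(0)=0 .
\]
Then $0\le b\le1$, $b(D)V=Y$ and
\begin{equation}\label{eq:V}
|\hat V(k)|+|k\hat V'(k)|\le C(1+|k|)^{-3/2}\qquad\text{a.e.}
\end{equation}
In particular, $k\hat V$ is Lipschitz continuous, and $\frac12V-\eta V'\in L^2(\R)$ has Fourier transform $\frac32\hat V+k\hat V'$. Dividing \eqref{eq:Z} by $\hat V$ shows that $\cR(V)=0$.

\emph{Step 3: proof of i).} The function $b$ vanishes on $[-k_0,k_0]$. Outside this interval it is $C^1$ with $|kb'|\le C$, because $|k\hat Y'|\le C\hat Y$ and $|k\hat V'|\le C\hat V$ there. For $f\in C_c^\infty(\R)$ put $m=\|k\hat f'\|_{L^2}=\sqrt{2\pi}\|(\eta f)'\|_{L^2}$. The Cauchy--Schwarz inequality gives
\[
|\hat f(\pm k)|\le\int_k^\infty|\hat f'(\pm l)|\dd l\le mk^{-1/2},\qquad k>0 .
\]
So $b\hat f$ has total variation at most $Cm$, the jumps at $\pm k_0$ included. The Fourier transform of $\eta\,b(D)f$ is the measure $\mathrm i(b\hat f)'$. This proves i) with some constant $C_*$ in place of $\eps$.

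Now replace $V$ by $V(\lambda\,\cdot)$ and $b$ by $b(\cdot/\lambda)$. This preserves $\cR(V)=0$ and, with a new constant, \eqref{eq:V}. It turns $C_*$ into $\lambda^{-1/2}C_*$. A large $\lambda$ gives i).

\emph{Step 4: proof of ii).} Let $\zeta\in C_c^\infty(\R)$ be even and equal to $1$ on $[-1,1]$, and let $\hat V_n=\zeta(\cdot/n)\hat V$ for $n\ge2$. By \eqref{eq:V},
\[
\|V-V_n\|+\|\eta(V-V_n)'\|\le C/n,\qquad\|V_n'\|^2\le C\log n .
\]
In the norm $\|\phi\|+\|\phi'\|+\|\eta\phi'\|$ we can approximate $V_n$ by test functions with integral zero. Indeed, cut off, mollify, and subtract a multiple of $R^{-1}\psi(\cdot/R)$, where $\psi\in C_c^\infty(\R)$ has integral one and $R\to\infty$. Since $\cR$ is Lipschitz continuous with respect to $\|\phi\|+\|\eta\phi'\|$ and $\cR(V)=0$, the choice $n=C'/\delta$ with $C'$ large proves ii).
\end{proof}

Next we turn the profile into a solution on a given time interval.

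\begin{lemma}\label{lem:block}
For $0<\eps\le\frac12$ there is $C_\eps>0$ with the following property. For each $t_*\ge1$ and each nonempty open interval $\Omega\subset(0,1)$ there are a skew-adjoint operator $A$ on $L^2(\Omega)$ and $x_0\in D(A)\setminus\{0\}$ such that
\[
\|x\|_{L^\infty}\le3\|Ax\|\quad\forall\,x\in D(A),\qquad\|x_0\|_{D(A)}^2\le C_\eps t_*,
\]
and the solution of $\dot x=Ax-\sat(x)$, $x(0)=x_0$, satisfies $\|x(t)\|\ge\frac12\e^{-\eps t}\|x_0\|$ on $[0,t_*]$.
\end{lemma}

\begin{proof}
Take $b$ and $\phi$ from Lemma \ref{lem:profile} with $\delta=\e^{-\eps t_*}/(4t_*)$. Then $\|\phi'\|^2\le C_\eps t_*$. The construction depends on a large parameter $p$. The symbols $O$ and $o$ refer to $p\to\infty$ and, for functions, to the $L^2$ norm. They are uniform in $t\in[0,t_*]$, but may depend on $\eps$, $t_*$ and $\phi$.

\emph{Step 1: a travelling pulse.} Regard $H=L^2(p/4,4p\e^{t_*})$ as a subspace of $L^2(\R)$. Let
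\[
Gv=-\eps\big(\eta v'+\tfrac12v\big)
\]
on those $H^1$ functions on the interval for which $\eta^{1/2}v(\eta)$ has the same value at both end points. The unitary map $v\mapsto\e^{\xi/2}v(\e^\xi)$ transforms $G$ into $-\eps\frac{\mathrm d}{\mathrm d\xi}$ with periodic boundary conditions, on an interval whose length does not depend on $p$. Hence $G$ is skew-adjoint. Let $\Pi$ be the spectral projection of $|G|$ for $[p^{4/5},p^{5/4}]$. It commutes with $G$, its range $H_0$ consists of smooth functions, and
\begin{equation}\label{eq:H0}
n:=\dim H_0=O(p^{5/4}),\qquad\|v\|\le p^{-4/5}\|Gv\|\quad\forall\,v\in H_0 .
\end{equation}

Put $p_t=p\e^{\eps t}$ and $[\psi]_t=p_t^{-1}\psi(\cdot-p_t)$ for $\psi\in L^2(\R)$. For fixed $\psi\in C_c^\infty(\R)$ and large $p$, the function $[\psi]_t$ is supported in $(p/2,2p\e^{t_*})$, and
\begin{equation}\label{eq:G}
G[\psi]_t=-\eps p_t[\psi']_t-\eps\big[\eta\psi'+\tfrac12\psi\big]_t .
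\end{equation}
Our pulse is $f(t)=[\phi]_t$. Since $\dot f=-\eps[\phi]_t-\eps p_t[\phi']_t$, we obtain
\begin{equation}\label{eq:pulse}
\dot f-Gf=-\eps\big[\tfrac12\phi-\eta\phi'\big]_t=[\cR(\phi)]_t-f+\big[b(D)\,\dz(b(D)\phi)\big]_t .
\end{equation}
Applying \eqref{eq:G} to $\phi$ and to its compactly supported primitive $\Phi$ gives
\begin{equation}\label{eq:Gf}
\|Gf\|=\eps\|\phi'\|+O(p^{-1}),\qquad f=-(\eps p_t)^{-1}G[\Phi]_t+O(p^{-2}).
\end{equation}
By the first relation, the spectral part of $f$ above $p^{5/4}$ is $O(p^{-5/4})$. By the second, the part below $p^{4/5}$ is $O(p^{-6/5})$. Thus
\begin{equation}\label{eq:Pf}
f-\Pi f=o(p^{-1}).
\end{equation}

\emph{Step 2: an isometry from $H_0$ into $L^2(\Omega)$.} Equip $\Omega_1=(p/2,\infty)$ with the measure $\eta^{-2}\mathrm d\eta$. Fix $\chi_0\in C_c^\infty(1/4,4\e^{t_*})$ with $0\le\chi_0\le1$ and $\chi_0=1$ on $[1/2,2\e^{t_*}]$, and let $\chi=\chi_0(\cdot/p)$. We define a contraction $L_1:H\to L^2(\Omega_1)$ by
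\[
L_1v=\big(\eta\,b(D)(\chi v)\big)\big|_{\Omega_1},\qquad\text{so that}\qquad L_1^*y=\chi\,b(D)\big(\mathbf 1_{\Omega_1}\eta^{-1}y\big).
\]
Note that $\eps(\eta\chi v)'=-\chi Gv+\eps(\frac12\chi+\eta\chi')v$, and that $\eta\chi'$ is bounded independently of $p$. Lemma \ref{lem:profile} i) and \eqref{eq:H0} therefore show that $\|L_1v\|_{L^\infty}\le2\|Gv\|$ for all $v\in H_0$ if $p$ is large.

Let $\Omega_2$ be an interval made up of $n$ subintervals of length $p^{-3/2}$, and let $\iota$ be a linear isometry from $H_0$ onto the corresponding step functions. On $H_0$ put $L_2=\iota\,(I-\Pi L_1^*L_1|_{H_0})^{1/2}$. Then
\begin{equation}\label{eq:L2}
\|L_2v\|_{L^\infty}\le p^{3/4}\|v\|\le\|Gv\|,\qquad v\in H_0 .
\end{equation}
The map $\eta\mapsto1/\eta$ identifies the measure space $\Omega_1$ with an interval of length $2/p$, and $\Omega_2$ has length $O(p^{-1/4})$. For large $p$ we may thus regard $\Omega_1$ and $\Omega_2$ as disjoint subintervals of $\Omega$. Let $Lv$ equal $L_jv$ on $\Omega_j$, $j=1,2$, and zero elsewhere. Then $L:H_0\to L^2(\Omega)$ is an isometry, and $A_0=LGL^*$ is skew-adjoint on the finite-dimensional space $X_0=LH_0$, with
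\begin{equation}\label{eq:A0}
\|x\|_{L^\infty}\le2\|A_0x\|,\qquad x\in X_0 .
\end{equation}

\emph{Step 3: the equation on $X_0$.} Let $y(t)=L\Pi f(t)$. By \eqref{eq:L2}, $|y(t)|\le p^{-1/4}\|\phi\|\le1$ on $\Omega_2$ for large $p$. Hence $\dz(y)$ vanishes outside $\Omega_1$, and \eqref{eq:Pf} gives
\[
L^*\sat(y)=\Pi f-\Pi L_1^*\dz(L_1\Pi f)=\Pi\big(f-L_1^*\dz(L_1f)\big)+o(p^{-1}).
\]
Write $\psi=b(D)\phi$. Since $\chi f=f$, the value of $p_t\mathbf 1_{\Omega_1}\eta^{-1}\dz(L_1f)$ at $\eta=p_t+\tau$ is
\[
\mathbf 1_{\Omega_1}(p_t+\tau)\,\frac{p_t}{p_t+\tau}\,\dz\Big(\frac{p_t+\tau}{p_t}\,\psi(\tau)\Big).
\]
This is bounded by $|\psi(\tau)|$ and converges to $\dz(\psi(\tau))$ for each $\tau$, uniformly in $t$. Likewise $\chi(p_t+\tau)\to1$. By dominated convergence,
\[
L_1^*\dz(L_1f)=[b(D)\,\dz(\psi)]_t+o(p^{-1}).
\]
We now apply $L\Pi$ to \eqref{eq:pulse} and find
\begin{equation}\label{eq:res}
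\|\dot y-A_0y+LL^*\sat(y)\|\le\delta\|\phi\|p^{-1}+o(p^{-1}).
\end{equation}

\emph{Step 4: the complement of $X_0$.} Since $X_0\subset L^\infty(\Omega)$, bounded functions are dense in $X_1=L^2(\Omega)\ominus X_0$. So $X_1$ has an orthonormal basis $(e_j,\wt e_j)_{j\ge1}$ of bounded functions. Choose $\nu_j\ge1$ with
\[
\sum_j\nu_j^{-2}\big(\|e_j\|_{L^\infty}^2+\|\wt e_j\|_{L^\infty}^2\big)\le1 .
\]
The relations $A_1e_j=\nu_j\wt e_j$ and $A_1\wt e_j=-\nu_je_j$ define a boundedly invertible skew-adjoint operator on $X_1$. By the Cauchy--Schwarz inequality, $\|x\|_{L^\infty}\le\|A_1x\|$ on its domain. In view of \eqref{eq:A0}, for every $N\ge1$ the skew-adjoint operator $A=A_0\oplus NA_1$ satisfies $\|x\|_{L^\infty}\le3\|Ax\|$. Let
\[
z(t)=-\int_0^t\e^{(t-\tau)NA_1}(I-LL^*)\sat\big(y(\tau)\big)\dd\tau .
\]
For fixed $p$ we have $z\to0$ uniformly on $[0,t_*]$ as $N\to\infty$. To see this, approximate the continuous forcing term by step functions in time and use $\|\int_a^{a'}\e^{\tau NA_1}v\dd\tau\|\le2\|v\|/N$. We choose $N$ such that $\|z(t)\|\le p^{-2}$ on $[0,t_*]$.

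The function $y+z$ is a mild solution of $\dot x=Ax-\sat(x)$ with the additional term
\[
\big(\dot y-A_0y+LL^*\sat(y)\big)+\big(\sat(y+z)-\sat(y)\big)
\]
on the right-hand side. Let $x$ be the exact solution with $x_0=y(0)$. By \eqref{eq:contr}, \eqref{eq:res}, \eqref{eq:Pf} and the choice of $\delta$,
\[
\|x(t)-y(t)\|\le\tfrac14\e^{-\eps t_*}\|\phi\|p^{-1}+o(p^{-1}),\qquad\|y(t)\|=\e^{-\eps t}\|\phi\|p^{-1}+o(p^{-1}).
\]
For large $p$ this gives $x_0\ne0$ and $\|x(t)\|\ge\frac12\e^{-\eps t}\|x_0\|$ on $[0,t_*]$. Finally, \eqref{eq:Gf} yields $\|x_0\|_{D(A)}\le\|f(0)\|+\|Gf(0)\|\le\|\phi'\|$ for large $p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Up to a null set, divide $(0,1)$ into open intervals $\Omega_{j,m}$, indexed by the integers $j\ge2$ and $m\ge1$. Let $A$ be the orthogonal sum of the operators which Lemma \ref{lem:block} provides on $\Omega_{j,m}$ for $\eps=1/j$ and $t_*=m$. Then $A$ is skew-adjoint and i) holds, as $\wt A=A-I$. Since $\sat$ acts pointwise, the solutions from Lemma \ref{lem:block}, extended by zero, solve \eqref{SS}. Taking $1/j\le\eps$ and $m=\lfloor r^2/C_{1/j}\rfloor$ proves ii). Assertion iii) follows from ii) with $\eps=\mu/2$ and $t=c_\eps r^2$.
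\end{proof}

We turn to upper bounds. The proof of Proposition \ref{prop:known} uses that $E=\|\dot x\|^2$ stays bounded. We use in addition that its total decrease is finite. The next lemma says that if $x$ decays while $E$ hardly changes, then $x$ is relatively close to a vector of small graph norm, even when $E$ itself is large. The averaging at the end of the proof is the usual way of estimating the $K$-functional of $(X,D(A))$ by a modulus of continuity, see \cite{BuBe67}.

\begin{lemma}\label{lem:split}
There is $C_0\ge1$, depending only on $\gamma$ and $\|B\|$, with the following property. Let $x$ solve \eqref{SS} with $x_0\in D(A)$, and let $t\ge0$, $h\ge1$ and $0<\eps\le1$ be such that $\|x(t+h)\|\le\eps\|x(t)\|$. Put
\[
\rho=\|x(t)\|+\sqrt{h\big(E(t)-E(t+h+1)\big)} .
\]
Then there is $\bar x\in D(A)$ with
\[
\|\bar x\|\le\|x(t)\|,\qquad\|x(t)-\bar x\|\le C_0\eps\|x(t)\|,\qquad\|\bar x\|_{D(A)}\le C_0\rho .
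\]
\end{lemma}

\begin{proof}
We may assume that $x(t)\ne0$. Let $J=[t,t+h]$, $J'=[t,t+h+1]$, $\Delta=E(t)-E(t+h+1)$ and $u=\sigma(B^*x)$. Cocoercivity, applied to difference quotients, gives $\|\dot u\|^2\le\gamma\langle\dot u,B^*\dot x\rangle$ almost everywhere. Therefore
\begin{equation}\label{eq:Delta}
\Delta=Q_{J'}(\dot x,-B\dot u)+2\int_{J'}\langle\dot u,B^*\dot x\rangle\ge Q_{J'}(\dot x,-B\dot u)+\frac2\gamma\int_{J'}\|\dot u\|^2 .
\end{equation}
By \eqref{eq:Q}, $Q_J$ is a bounded nonnegative quadratic form in $(v(t),f)\in X\times L^2(J;X)$, so its square root is a continuous seminorm. Moreover, $Q$ is additive over adjacent intervals and hence increases with the interval. For $0<\theta\le1$ consider on $J$ the pair
\[
(v,f):=\big(x(\cdot+\theta)-x,\,-B(u(\cdot+\theta)-u)\big)=\int_0^\theta(\dot x,-B\dot u)(\cdot+\tau)\dd\tau .
\]
Since $J+\tau\subset J'$, the triangle inequality and \eqref{eq:Delta} give
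\[
Q_J(v,f)\le\theta^2\Delta,\qquad\int_J\|f\|\le\theta\|B\|\sqrt{\gamma h\Delta/2} .
\]
As $\|v\|$ is nonincreasing, the definition of $Q_J$ yields
\[
\|v(t)\|^2\le\|v(t+h)\|^2+\theta^2\Delta+2\|v(t)\|\int_J\|f\| .
\]
We solve this for $\|v(t)\|$ and use $\|v(t+h)\|\le2\|x(t+h)\|$ to obtain
\begin{equation}\label{eq:modulus}
\|x(t+\theta)-x(t)\|\le2\eps\|x(t)\|+C\theta\rho,\qquad0<\theta\le1 .
\end{equation}

Now let $\delta=\eps\|x(t)\|/\rho\in(0,1]$ and $\bar x=\delta^{-1}\int_t^{t+\delta}x(\tau)\dd\tau$. Clearly $\|\bar x\|\le\|x(t)\|$. For $\theta\le\delta$ the right-hand side of \eqref{eq:modulus} is at most $(2+C)\eps\|x(t)\|=(2+C)\delta\rho$. This gives the second estimate. It also gives the third, because $\|u\|\le\gamma\|B\|\|x\|$ and
\[
A\bar x=\frac{x(t+\delta)-x(t)}\delta+\frac1\delta\int_t^{t+\delta}Bu(\tau)\dd\tau .\qedhere
\]
\end{proof}

A first consequence needs neither \eqref{eq:sat} nor \eqref{eq:emb}.

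\begin{theorem}\label{thm:self}
Let $\sigma$ be cocoercive and let \eqref{SS} be semi-globally exponentially stable in $D(A)$, with constants $K(r)$ and $\mu(r)$. If $0<\mu<\mu(r_0)$ for some $r_0>0$, then $K_\mu(r)<\infty$ for all $r>0$.
\end{theorem}

\begin{proof}
Choose $\tau\ge1$ with $K(r_0)\e^{-\mu(r_0)\tau}\le\frac12\e^{-\mu\tau}$, and put $\eps=\e^{-\mu\tau}/(2C_0)$. Let $\|x_0\|_{D(A)}\le r$. By \eqref{eq:graph} and \eqref{eq:sges} there is $h=h(r)\ge1$ such that $\|x(t+h)\|\le\eps\|x(t)\|$ for all $t\ge0$. Let $\rho_n$ and $\bar x_n$ be given by Lemma \ref{lem:split} at $t=n\tau$. Each time lies in at most $h+2$ of the intervals $[n\tau,n\tau+h+1]$. Hence
\[
\sum_{n\ge0}\rho_n^2\le2\sum_{n\ge0}\|x(n\tau)\|^2+2h(h+2)E(0),
\]
and the right-hand side is bounded in terms of $r$. So $C_0\rho_n\le r_0$ holds for all $n$ with at most $N(r)<\infty$ exceptions. If $n$ is not exceptional, comparison with the solution starting at $\bar x_n$ gives
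\[
\|x((n+1)\tau)\|\le\|x(n\tau)-\bar x_n\|+K(r_0)\e^{-\mu(r_0)\tau}\|\bar x_n\|\le\e^{-\mu\tau}\|x(n\tau)\| .
\]
Since $\|x\|$ is nonincreasing, we conclude that $K_\mu(r)\le\e^{\mu\tau(N(r)+1)}$.
\end{proof}

For saturation functions we can identify the rate and bound the overshoot. No Lyapunov operator is needed, and \eqref{eq:emb} can be relaxed to the following condition: there is $c>0$ such that for all $x\in D(A)$ and $0<\eps\le1$ some $s\in S$ satisfies
\begin{equation}\label{eq:H}
\|B^*x-s\|_U\le\eps\|x\|,\qquad\|s\|_S\le c\,\eps^{-1/4}\|x\|_{D(A)} .
\end{equation}
Under \eqref{eq:emb} one can take $s=B^*x$.

\begin{theorem}\label{thm:upper}
Suppose that $\|\wt T(t)\|\le M\e^{-\omega t}$ for all $t\ge0$, where $\omega>0$. Let $\sigma$ be a firm saturation function, and assume \eqref{eq:emb} or, more generally, \eqref{eq:H}.
\begin{enumerate}
\item For each $0<\mu<\omega$ there is $C>0$ such that $K_\mu(r)\le M\e^{Cr^2}$ for all $r>0$.
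\item If there is $\delta_0>0$ such that $\sigma(s)=s$ for all $s\in S$ with $\|s\|_S\le\delta_0$, then the same holds for $\mu=\omega$. In particular, \eqref{eq:intro} holds for $\sigma=\sat$ and $S=L^\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\|x_0\|_{D(A)}\le r$. The constants below do not depend on $x_0$, on $r$, or on the parameters $n$, $m$ and $\kappa$. As in \cite{MaChPr}, we put $y=B^*x$ and treat $w=y-\sigma(y)$ as an input to the linear loop,
\begin{equation}\label{eq:pert}
\dot x=\wt Ax+Bw .
\end{equation}
Along with $\sigma$, the map $I-\sigma$ is firmly nonexpansive. Hence $\|w\|\le\|B\|\|x\|$ and $\|w\|^2\le\langle w,y\rangle$. Writing $y=(y-s)+s$ and using \eqref{eq:sat}, we get
\begin{equation}\label{eq:w}
\|w\|^2\le\|y-s\|^2+2\|s\|_S\langle\sigma(y),y\rangle\qquad\forall\,s\in S .
\end{equation}
Let $\vartheta=\|w\|/\|x\|\le\|B\|$, with $0/0=0$. Gronwall's inequality, applied to $\e^{\omega t}\|x(t)\|$ in the variation of constants formula for \eqref{eq:pert}, gives
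\begin{equation}\label{eq:gron}
\|x(t)\|\le M\exp\Big(-\omega t+M\|B\|\int_0^t\vartheta(\tau)\dd\tau\Big)\|x_0\| .
\end{equation}
It remains to estimate the integral.

\emph{Step 1: a partition of the time axis.} By \eqref{eq:pert}, Young's convolution inequality and \eqref{eq:Q}, there is $C_1\ge1$ such that for $0\le a<b<\infty$
\[
\int_a^b\|x\|^2\le C_1\|x(a)\|^2+C_1\int_a^b\|w\|^2,\qquad2\int_a^b\langle\sigma(y),y\rangle\le\|x(a)\|^2 .
\]
Put $\eps_0=(2C_1)^{-1/2}$. Call a time $t$ \emph{$R$-regular} if some $s\in S$ satisfies $\|y(t)-s\|\le\eps_0\|x(t)\|$ and $\|s\|_S\le R$. If all times in $(a,b)$ are $R$-regular, then \eqref{eq:w} and the last two inequalities imply
\begin{equation}\label{eq:reg}
\int_a^b\|x\|^2\le2C_1(1+R)\|x(a)\|^2 .
\end{equation}

Let $C_2=1+\|B\|C_0$ and $q=\eps_0/C_2<1$. Define $t_0=0$ and
\[
t_{n+1}=\inf\{t\ge t_n+1:\|x(t)\|\le q\|x(t_n)\|\},\qquad h_n=t_{n+1}-t_n\ge1 .
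\]
If $h_n>1$, then $\|x(t)\|>q\|x(t_n)\|$ on $[t_n,t_{n+1})$. So \eqref{eq:reg} shows that
\begin{equation}\label{eq:hn}
h_n\le C(1+R)\qquad\text{if all times in $(t_n,t_{n+1})$ are $R$-regular.}
\end{equation}
By \eqref{eq:H} and \eqref{eq:graph}, every time is $Cr$-regular. Thus all $t_n$ are finite and the sequence $(h_n)$ is bounded. We set
\[
e_n=\|x(t_n)\|^2+E(t_n)-E(t_{n+1}).
\]
Since $\|x(t_n)\|\le q^nr$ and $E(0)\le Cr^2$, we have $\sum_ne_n\le Cr^2$.

\emph{Step 2: the lengths $h_n$.} Let $t\in[t_n,t_{n+1}]$ and let $m\ge1$ be an integer. Lemma \ref{lem:split} applies with $h=t_{n+m+1}-t$ and $\eps=q^m$. As $t+h+1\le t_{n+m+2}$, the number $\rho$ in that lemma is at most $2\rho_{n,m}$, where
\[
\rho_{n,m}^2:=(h_n+\dots+h_{n+m})(e_n+\dots+e_{n+m+1}).
\]
We apply \eqref{eq:H} to $\bar x$, again with $\eps=q^m$, and obtain $s\in S$ with
\begin{equation}\label{eq:s}
\|y(t)-s\|\le C_2q^m\|x(t)\|,\qquad\|s\|_S\le Cq^{-m/4}\rho_{n,m} .
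\end{equation}
For $m=1$ this says that $t$ is $C\rho_{n,1}$-regular. By \eqref{eq:hn},
\[
h_n\le C(1+\rho_{n,1})\le\tfrac13(h_n+h_{n+1})+C'(1+e_n+e_{n+1}+e_{n+2}).
\]
Hence $h_n\le\frac12h_{n+1}+\frac32C'(1+e_n+e_{n+1}+e_{n+2})$. Since $(h_n)$ is bounded, iteration yields
\begin{equation}\label{eq:bn}
h_n\le C(1+b_n),\qquad b_n:=\sum_{j\ge0}2^{-j}e_{n+j}\ge e_n,\qquad\sum_nb_n\le Cr^2 .
\end{equation}

\emph{Step 3: exceptional intervals.} For $m\ge1$ and $0<\kappa\le1$ let
\[
\mathcal N_{m,\kappa}=\big\{n\ge0:b_n+\dots+b_{n+m+1}>\kappa^2q^{m/2}/m\big\}.
\]
By \eqref{eq:bn},
\begin{equation}\label{eq:count}
\#\mathcal N_{m,\kappa}\le C\kappa^{-2}m^2q^{-m/2}r^2 .
\end{equation}
If $n\notin\mathcal N_{m,\kappa}$, then $h_n+\dots+h_{n+m}\le Cm$ and thus $\rho_{n,m}\le C\kappa q^{m/4}$. The element $s$ in \eqref{eq:s} then satisfies
\begin{equation}\label{eq:small}
\|s\|_S\le C_3\kappa .
\end{equation}
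Let $\vartheta_n$ be the supremum of $\vartheta$ on $[t_n,t_{n+1}]$.

To prove i), we combine \eqref{eq:w}, \eqref{eq:s} and \eqref{eq:small} with $\langle\sigma(y),y\rangle\le\|B\|^2\|x\|^2$. This gives $\vartheta_n^2\le C(q^{2m}+\kappa)$ for $n\notin\mathcal N_{m,\kappa}$. We fix $m$ and $\kappa$, depending on $\mu$, so that this bound implies $M\|B\|\vartheta_n\le\omega-\mu$. By \eqref{eq:bn} and \eqref{eq:count}, the intervals with $n\in\mathcal N_{m,\kappa}$ have total length at most $C_\mu r^2$. On them $\vartheta\le\|B\|$, and so i) follows from \eqref{eq:gron}.

To prove ii), fix $\kappa$ with $C_3\kappa\le\delta_0$. For $n\notin\mathcal N_{m,\kappa}$ we then have $\sigma(s)=s$. As $I-\sigma$ is nonexpansive, $\|w(t)\|\le\|y(t)-s\|$, and thus $\vartheta_n\le C_2q^m$. If $n$ belongs to none of the sets $\mathcal N_{m,\kappa}$, this forces $\vartheta_n=0$. Otherwise $\vartheta_n\le C_2q^{m-1}$ for the least $m$ with $n\in\mathcal N_{m,\kappa}$; for $m=1$ this is true because $\|B\|\le C_2$. By \eqref{eq:count},
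\[
\sum_n\vartheta_n\le C_2\sum_{m\ge1}q^{m-1}\,\#\mathcal N_{m,\kappa}\le C\kappa^{-2}r^2\sum_{m\ge1}m^2q^{m/2}.
\]
The last series converges. Together with \eqref{eq:bn} this shows that
\[
\int_0^\infty\vartheta(t)\dd t\le\sum_nh_n\vartheta_n\le C\sum_n\vartheta_n+C\|B\|\sum_nb_n
\]
is at most a constant times $r^2$. Now ii) follows from \eqref{eq:gron}.
\end{proof}

Theorems \ref{thm:lower} and \ref{thm:upper} together determine the order of the overshoot.

\begin{corollary}
For the system of Theorem \ref{thm:lower} and every $0<\mu\le1$ there are $c,C>0$ such that $cr^2\le\log K_\mu(r)\le Cr^2$ for all sufficiently large $r$.
\end{corollary}

Condition \eqref{eq:H} covers a classical equation for which the output need not be bounded.

\begin{example}\label{ex:wave}
Let $\Omega\subset\R^2$ be a bounded domain and $0\le a\in L^\infty(\Omega)$. Consider
\[
z_{tt}=\Delta z-a\,\satr(z_t)\quad\text{in }\Omega,\qquad z=0\quad\text{on }\partial\Omega .
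\]
This is \eqref{SS} with $X=H_0^1(\Omega)\times L^2(\Omega)$, the spaces $U=L^2$ and $S=L^\infty$ over the measure $a(\xi)\,\mathrm d\xi$, and $B^*(z,v)=v$. If $x=(z,v)\in D(A)$, then $v\in H_0^1(\Omega)$ and $\|\nabla v\|_{L^2}\le\|Ax\|$. As in \cite{MaVa00}, we split $v$ at a level $\ell>0$ and use the Gagliardo--Nirenberg inequality:
\[
\|v\mathbf 1_{\{|v|>\ell\}}\|_{L^2(\Omega)}\le\ell^{-4}\|v\|_{L^{10}(\Omega)}^5\le C\ell^{-4}\|\nabla v\|_{L^2(\Omega)}^4\|v\|_{L^2(\Omega)} .
\]
So \eqref{eq:H} holds with $s=v\mathbf 1_{\{|v|\le\ell\}}$, where $\ell=c\,\eps^{-1/4}\|x\|_{D(A)}$ and $c$ is large. If the semigroup of $z_{tt}=\Delta z-az_t$ is bounded by $M\e^{-\omega t}$ with $\omega>0$, then all strong solutions of the saturated equation satisfy \eqref{eq:intro}. For this nonlinearity, the data-dependent rates of \cite{MaVa00,KaMeCh} can thus be replaced by the linear rate. Those papers also allow other nonlinearities.
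\end{example}

\begin{remark}\mbox{}
\begin{enumerate}
\item Suppose that \eqref{eq:emb} is strengthened to $\|B^*x\|_S\le c\|x\|^\theta\|x\|_{D(A)}^{1-\theta}$ with $\theta>0$, as is possible for the transport equation. Then \eqref{eq:sges} and \eqref{eq:graph} already imply that $\sat$ acts linearly after a finite time. This argument is not available under \eqref{eq:emb} alone or in Example \ref{ex:wave}, and Theorem \ref{thm:upper} does not assert that the saturation ever becomes inactive.
\item Theorem \ref{thm:upper} carries over to square integrable disturbances by the usual passivity argument. Let $x_d$ be the mild solution of $\dot x_d=Ax_d-B\sigma(B^*x_d+d)$, $x_d(0)=x_0$, and let $v=\sigma(B^*x_d+d)-\sigma(B^*x)$. By \eqref{eq:Q} and firm nonexpansiveness,
\[
\|x_d(t)-x(t)\|^2\le2\int_0^t\big(\langle v,d\rangle-\|v\|^2\big)\le\frac12\int_0^t\|d\|^2 .
\]
For the rates $\mu$ allowed in Theorem \ref{thm:upper} we obtain the input-to-state estimate
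\[
\|x_d(t)\|\le M\exp\big(C\|x_0\|_{D(A)}^2-\mu t\big)\|x_0\|+2^{-1/2}\|d\|_{L^2(0,t;U)} .
\]
\end{enumerate}
\end{remark}

\section{Conclusion}

For pointwise saturation we have determined how far the decay estimate in Proposition \ref{prop:known} can be improved at a fixed rate. The hypothesis on $P$ can be dropped, the rate can be taken to be that of the unsaturated loop, and the overshoot is then at most $M\e^{Cr^2}$. By Theorem \ref{thm:lower}, $r^2$ cannot be replaced by $o(r^2)$, even if one settles for an arbitrarily small fixed rate, and even for a conservative plant with $B=I$.

Two questions are left open. The operator in Theorem \ref{thm:lower} was built for the purpose, and we do not know the exact growth of the overshoot for the wave equation in Example \ref{ex:wave}. Furthermore, Lemma \ref{lem:split} relies on cocoercivity to control $\dot u$ by the decrease of $\|\dot x\|^2$. We do not know whether Theorem \ref{thm:self} remains true for feedback functions that are only monotone and Lipschitz continuous.

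\end{document}
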